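# A SHORT CONVERGENCE PROOF FOR BOUNDED STOCHASTIC APPROXIMATIONS WITH A SINGLE CRITICAL VALUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper concerns Kushner's theorem that a bounded stochastic gradient sequence, with vanishing steps and bias and with noise that averages out in probability, tends in probability to the critical set $S$ of the regression function $f$. We prove this for continuously differentiable $f$ which are constant on $S$, using the mean value theorem and one induction. No path space, limit differential equation or invariance theorem is needed.

Constancy on $S$ follows from Kushner's assumption that $S$ is connected if $f$ has $r$ continuous derivatives on $R^r$. With only one derivative, the theorem as originally stated is false. We give a counterexample in $R^3$, and determine exactly for which of Kushner's functions $f$ the original statement holds.

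## 1. Introduction.

We consider the recursion in $R^r$

$$X_{n+1}=X_n-a_nf_x(X_n)+a_n\beta_n+a_n\xi_n, \tag{1}$$

where $f_x$ is the gradient of $f$, $\beta_n$ is a bias and $\xi_n$ is an observation noise. The main convergence theorem of the report [6] (Part I, Theorem 1) asserts that $X_n$ tends in probability to $S=\{x:f_x(x)=0\}$, under conditions recalled in Section 2. The rate results in Part II of the report take convergence as a hypothesis, and are not treated here.

The proof in [6] interpolates the iterates and establishes tightness in a Skorokhod space. It identifies the limits as solutions of $\dot x=-f_x(x)$ which are bounded on $(-\infty,\infty)$, and then asserts that such solutions lie in $S$. This last assertion can fail, and the theorem fails with it. Some correction is therefore unavoidable.

Section 2 gives a short proof under the natural correction, that $f$ is constant on $S$. The idea is as follows. Let $f=0$ on $S$, and suppose that $X_n$ is far from $S$. Add a small cutoff function to $f$ or to $-f$, so that the sum is positive at $X_n$. Once the noise is subtracted from the iterates, this sum grows at a fixed rate as we move away from $n$ in the appropriate direction of time. On a bounded set, that cannot continue for long.

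Section 3 settles the remaining cases. There we use the classical compactness argument, and claim no simplification.

**Remarks on earlier work.** The usual modern proofs follow Kushner and Clark [7] or Benaïm [2]. They compare the iterates with solutions of the differential equation, and then apply an invariance or chain recurrence theorem. The need for a condition on the critical values is well known; see [2, Proposition 6.4].

The closest arguments are the direct, deterministic ones. Kulkarni and Horn [5] give an elementary proof of convergence to a single root. Andrieu, Moulines and Priouret [1] allow many critical values, under a pathwise condition on the whole tail of the noise. They first prove that the Liapunov function converges along the iterates, and then treat the distance to $S$.

Subtracting the accumulated noise is a standard device, used for example in [1]. The use of both directions of time is taken from [6]. The contribution here is the pair of functions $\pm f+\eta\phi$, which reduces the whole argument to one induction on a finite block of iterates.

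## 2. The Unconstrained Problem.

Put $t_n=\sum_{i<n}a_i$. Let $m(t)=\max\{n:t_n\le t\}$ for $t\ge0$, and $m(t)=0$ for $t<0$. Write

$$I_N(T)=\{m(t_N+s):|s|\le T\},$$

which is a block of consecutive integers. The conditions of [6] are the following.

**(A1)** The $a_n$ are positive and may be random. W.p.1, $a_n\to0$ and $\sum a_n=\infty$.

**(A2)** $f$ is continuously differentiable and bounded below, and all solutions of $\dot x=-f_x(x)$ on $[0,\infty)$ are bounded.

**(A3)** $S$ is bounded and connected.

**(A4)** $\beta_n\to0$ w.p.1.

**(A5)** With $E_k=\sum_{i<k}a_i\xi_i$, we have $\max_{k\in I_N(T)}|E_k-E_N|\to0$ in probability as $N\to\infty$, for each $T>0$.

It is also assumed that

$$\sup_n|X_n|<\infty\quad\text{w.p.1.} \tag{2}$$

The conclusion stated in [6] is that, for each $T>0$,

$$\max_{n\in I_N(T)}\operatorname{dist}(X_n,S)\to0\quad\text{in probability, as }N\to\infty. \tag{3}$$

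We will use the condition

**(A6)** $f$ is constant on $S$.

**Discussion of condition (A6).** Under (A3), the set $f(S)$ is an interval. Thus (A6) fails only if the critical values fill an interval of positive length. By Morse's theorem [8], the critical values of a real valued $C^r$ function on $R^r$ have measure zero. So (A6) follows from (A3) for such functions, and in particular from (A2) and (A3) when $r=1$. It also holds if $f$ is convex, or if any two points of $S$ are joined by a rectifiable path in $S$.

**Theorem 1.** *Let $f$ be continuously differentiable, and assume (A1), (A4), (A5), (A6) and (2). Then (3) holds. In particular, $X_n\to S$ in probability.*

**Remarks on the theorem.** The conditions on the steps, bias and noise, and the conclusion, are exactly those of [6]. Condition (A3) is not needed, and only the differentiability in (A2) is used.

**Proof.** $1^\circ$. *The constants.* We may suppose that $f=0$ on $S$. Fix $R,\varepsilon>0$, and put $B=\{|x|\le R+1\}$ and $G=\max_B|f_x|$. Take a smooth $\phi:R^r\to[0,1]$ which vanishes near $S$ and equals $1$ where $\operatorname{dist}(x,S)\ge\varepsilon$. Since $f_x$ has no zero on the compact set $B\cap\operatorname{supp}\phi$, there is an $\eta>0$ with $\eta|\phi_x|<|f_x|$ on $B\setminus S$. For $\sigma=\pm1$, define

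$$V^\sigma=\sigma f+\eta\phi,\qquad K^\sigma=\{x\in B:V^\sigma(x)\ge\eta\}.$$

The compact set $K^\sigma$ does not meet $S$, so on it

$$\sigma V^\sigma_x\cdot f_x\ge|f_x|\,(|f_x|-\eta|\phi_x|)>0.$$

By uniform continuity, there are $\gamma>0$ and $\delta\in(0,1]$ such that, for both signs,

$$\sigma V_x^\sigma(z)\cdot f_x(x)\ge\gamma\quad\text{if $x,z$ are within $(1+G)\delta$ of the same point of }K^\sigma. \tag{4}$$

Choose $L$ with $\gamma L>\max_B|f|$.

$2^\circ$. *The induction.* Put $M_k=\sum_{i<k}a_i(\beta_i+\xi_i)$. We claim that $\operatorname{dist}(X_n,S)<\varepsilon$ whenever there are $p\le n\le q$ such that

$$\begin{gathered}t_n-t_p\ge L,\qquad t_q-t_n\ge L,\\ |X_k|\le R,\quad a_k\le\delta,\quad|M_k-M_n|\le\delta\qquad(p\le k\le q).\end{gathered} \tag{5}$$

Suppose not, and choose $\sigma$ with $\sigma f(X_n)\ge0$. Since $\phi(X_n)=1$, we have $X_n\in K^\sigma$. The points $Y_k=X_k-(M_k-M_n)$, $p\le k\le q$, lie in $B$ and satisfy

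$$Y_n=X_n,\qquad Y_{k+1}=Y_k-a_kf_x(X_k).$$

Follow these points from $Y_n$, backward to $Y_p$ if $\sigma=1$, and forward to $Y_q$ if $\sigma=-1$. Each step goes from one end $y$ of a segment $[Y_k,Y_{k+1}]$ to the other end $y'=y+\sigma a_kf_x(X_k)$. Both this segment and $X_k$ are within $(1+G)\delta$ of $y$. If $y\in K^\sigma$, the mean value theorem and (4) give, for some $z$ on the segment,

$$V^\sigma(y')-V^\sigma(y)=\sigma a_kV_x^\sigma(z)\cdot f_x(X_k)\ge\gamma a_k,$$

so that $y'\in K^\sigma$ also. By induction, this inequality holds at every step. At the last point, therefore, $V^\sigma\ge\eta+\gamma L>\max_BV^\sigma$, which is impossible.

$3^\circ$. *The probability estimate.* Put $T'=T+L+1$, and let $p,q$ be the first and last elements of $I_N(T')$. Let $\Omega_N$ be the event that $t_N\ge T'$ and

$$|X_k|\le R,\quad a_k\le\delta,\quad|M_k-M_N|\le\delta/2\qquad(p\le k\le q).$$

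On $\Omega_N$ the steps in the block are at most $1$, so every $n\in I_N(T)$ satisfies (5).

By (A1), $t_N\to\infty$ and $p\to\infty$ w.p.1, and so $\sup_{k\ge p}a_k\to0$. The bias contributes at most $(T'+a_p)\sup_{k\ge p}|\beta_k|$ to $|M_k-M_N|$, and this tends to zero w.p.1 by (A4). The noise contribution tends to zero in probability by (A5). Hence

$$\limsup_NP\Big\{\max_{n\in I_N(T)}\operatorname{dist}(X_n,S)\ge\varepsilon\Big\}\le\limsup_NP(\Omega_N^c)\le P\Big\{\sup_k|X_k|>R\Big\}.$$

Now let $R\to\infty$ and use (2). Q.E.D.

## 3. Extensions.

**(a) Convergence w.p.1.** Assume the conditions of Theorem 1, with the limit in (A5) holding w.p.1. For almost every sample path, take any $R>\sup_k|X_k|$. Then $\Omega_N$ occurs for all large $N$, and so $X_n\to S$ w.p.1.

**(b) The exact range of the original statement.** The assertion on which the proof in [6] rests is

**(H)** Every solution of $\dot x=-f_x(x)$ which is bounded on $(-\infty,\infty)$ lies in $S$.

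**Theorem 2.** *Assume (A2) and (A3). If (H) holds, then (A1), (A4), (A5) and (2) imply (3). If (H) fails, there is a nonrandom sequence (1), with $\xi_n\equiv0$, which satisfies (A1), (A4), (A5) and (2) but does not tend to $S$.*

**Proof.** $1^\circ$. Assume (H). We use a pathwise form of the compactness argument of [6], [7]. By step $3^\circ$ above, it suffices to find, for each $R$ and $\varepsilon$, constants $\delta\in(0,1]$ and $L$ for which (5) implies $\operatorname{dist}(X_n,S)<\varepsilon$.

If there are none, then for each $j$ some block obeying (1) satisfies (5) with $\delta=1/j$ and $L=j$, while $\operatorname{dist}(X_n,S)\ge\varepsilon$. Let $y_j(\cdot)$ be the polygonal path which equals $Y_k$ at time $t_k-t_n$. It is defined on $[-j,j]$, lies in $B$, and has Lipschitz constant $G$. Between vertices, $\dot y_j(t)=-f_x(x)$ for some $x\in B$ within $(1+G)/j$ of $y_j(t)$.

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded function $y(\cdot)$ on $(-\infty,\infty)$. The limit satisfies $y(t)=y(0)-\int_0^tf_x(y(s))\,ds$ and $\operatorname{dist}(y(0),S)\ge\varepsilon$. This contradicts (H).

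$2^\circ$. Now let $x(\cdot)$ be a bounded solution on $(-\infty,\infty)$ with $x(0)\notin S$. The bounded function $f(x(t))$ has derivative $-|f_x(x(t))|^2$, which is therefore integrable. So $x(\cdot)$ has limit points in $S$ in both directions of time. Choose $s_j<0<s_j'$ with $x(s_j)$ and $x(s_j')$ within $j^{-2}$ of $S$.

We construct $X_n$ and $a_n$ in rounds $j=1,2,\dots$, and define

$$\beta_n=(X_{n+1}-X_n)/a_n+f_x(X_n),$$

so that (1) holds with $\xi_n=0$. Round $j$ has two parts.

First, take a finite partition of $[s_j,s_j']$, of mesh at most $1/j$, which includes the point $0$. Let the $X_n$ be the values of $x(\cdot)$ at the partition points, and let the $a_n$ be the lengths of the cells. These $\beta_n$ tend to zero as $j\to\infty$, because $t\mapsto f_x(x(t))$ is uniformly continuous.

Second, pass from $x(s_j')$ to $x(s_{j+1})$ by finitely many jumps of length at most $j^{-2}$, with all intermediate points in $S$. This is possible because $S$ is connected. Use $a_n=1/j$ for these jumps. Then $|\beta_n|\le1/j+|f_x(X_n)|\to0$, since $X_n$ is within $j^{-2}$ of the compact set $S$.

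Thus $X_n$ is bounded, $a_n\to0$ and $\beta_n\to0$. Each round contains a step $1/j$, so $\sum a_n=\infty$. But $X_n=x(0)\notin S$ infinitely often. Q.E.D.

**(c) A counterexample to the original statement.** We use Whitney's theorem [10]: there are a $C^1$ function $w$ on $R^2$ and a compact arc $\Gamma$ such that the gradient of $w$ vanishes on $\Gamma$, but $w$ is not constant on $\Gamma$.

It is known that failure of the Sard property permits recurrence outside the critical set. See Hurley [4] for gradient flows, and Ríos-Zertuche [9] for a Whitney type example with the subgradient method. The construction below is arranged so that the entire critical set is compact and connected.

**Theorem 3.** *There is a function $f$ on $R^3$ which satisfies (A2) and (A3), but not (H). Consequently (A1)–(A5) and (2) do not imply (3).*

**Proof.** After an affine change of variables and multiplication by a cutoff and a constant, we may suppose that $\Gamma$ lies in the open unit disc, that $w=0$ outside that disc, and that $|w|\le1/24$. Let $\rho\ge0$ be a smooth function on $R^2$ whose zero set is $\Gamma$. For $(u,v)\in R^2\times R$, define

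$$h(u)=w(u)+[(|u|-1)^+]^2,\qquad b(v)=\frac{v^4}4+\frac{v^3}3+\frac1{12},$$

$$F(u,v)=h(u)+b(v)+\tfrac12\rho(u)(v+1)^2,$$

$$c=\frac1{12}+\min_\Gamma w\ \ge\ \frac1{24},\qquad f=[(F-c)^+]^2.$$

The function $f$ is $C^1$ and nonnegative, and tends to infinity at infinity. Since it is nonincreasing along solutions, (A2) holds.

We have

$$F_v=(v+1)(v^2+\rho(u)),\qquad F(u,-1)=h(u).$$

Thus each point $(u,v)$ of the compact set $D=\{F\le c\}$ is joined to $(u,-1)$ by a segment in $D$. The section of $D$ at $v=-1$ is the disc $|u|\le1+\sqrt c$. Hence $D$ is connected.

The set $S$ consists of $D$ and the critical points of $F$. At such a critical point, either $v=-1$ or $(u,v)\in\Gamma\times\{0\}$. In the first case $h_u=0$, so $|u|\le1$ and the point is in $D$. Conversely, $h_u=\rho_u=0$ on $\Gamma$, so every point of $\Gamma\times\{0\}$ is critical. Therefore

$$S=D\cup(\Gamma\times\{0\}).$$

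The arc $\Gamma\times\{0\}$ meets $D$ at a point where $w$ attains its minimum over $\Gamma$. This proves (A3).

Finally, take $u^*\in\Gamma$ with $w(u^*)>\min_\Gamma w$. On the line $u=u^*$ we have $f_u=0$ and $F=w(u^*)+b(v)$. As $v$ goes from $-1$ to $0$, $F$ increases strictly from $w(u^*)\le c$ to $w(u^*)+1/12>c$. So $F(u^*,v_0)=c$ for some $v_0\in[-1,0)$. The function

$$f_v(u^*,v)=2\,(w(u^*)+b(v)-c)^+\,v^2(v+1)$$

is locally Lipschitz in $v$, vanishes at $v_0$ and at $0$, and is positive between them. A solution of $\dot v=-f_v(u^*,v)$ started in $(v_0,0)$ therefore stays in that interval for all $t\in(-\infty,\infty)$. Then $(u^*,v(t))$ is a bounded solution of $\dot x=-f_x(x)$ outside $S$, and (H) fails. The last assertion follows from Theorem 2. Q.E.D.
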